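\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx,times,amsmath,amssymb,mathtools,hyperref}

\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
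\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Exact Step-Size Conditions for Saddle Avoidance and Convergence\\ of Differentially Private Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Because of clipping, the mean update of differentially private stochastic gradient descent (DP-SGD) need be neither a gradient field nor differentiable. Existing almost sure analyses use its alignment with the true gradient to show that the gradient vanishes along a run. They do not say whether the run settles at a point, or whether that point can be a saddle. We answer both questions exactly for bounded runs on real-analytic objectives and all nonincreasing Robbins--Monro step sizes $\alpha_t$. Strict saddles are avoided on every aligned problem if and only if $\sum_t\alpha_t^r=\infty$ for all $r<3/2$. The iterates converge on every aligned problem if and only if $\sum_t\alpha_t^{3/2}<\infty$. Hence no schedule $t^{-\gamma}$ gives both guarantees, whereas $t^{-2/3}/\log(t+1)$ gives almost sure convergence to a single second-order stationary point. Both failures occur for a few polynomial losses in the plane with unbiased, symmetric gradient noise. The conditions are the same for every clipping threshold and noise level, and for the heavy-ball and Nesterov variants. The avoidance proof uses no invariant manifold, and it applies to any stochastic gradient method with an aligned mean direction and nondegenerate sub-Gaussian noise.
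\end{abstract}

\section{Introduction}

A model fitted to sensitive records can reveal those records. Differential privacy (DP \cite{dwork}) limits this risk, and DP-SGD \cite{abadi} enforces it by clipping each stochastic gradient and adding Gaussian noise. Every further training run costs privacy, so a run that ends badly cannot be repeated for free. It therefore matters where a single trajectory goes.

Clipping makes this question difficult. Clipped gradients need not form a gradient field \cite{song}, and their bias can keep the method away from all stationary points \cite{koloskova}. Positive results rest on alignment, meaning that the expected clipped gradient is still a descent direction. This holds, for example, under symmetric noise \cite{chen}. Mukherjee and Liu \cite{ml25} asked whether individual trajectories of DP-SGD and its momentum variants stabilize, and studied the property $\nabla f(\xv_t)\to0$ under a directional invariance assumption. In \cite{ml26} they prove this property when the gradient noise is bounded below the clipping threshold. A vanishing gradient, however, allows a run to wander forever or to stop at a saddle.

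Much more is known without clipping. SGD with nondegenerate noise avoids strict saddles for the usual step sizes $t^{-\gamma}$, $\gamma\in(1/2,1]$ \cite{pemantle,brandiere,benaim,mertikopoulos}, and there are versions with momentum \cite{barakat,liuyuan}. These proofs rely on an invariant manifold of a smooth mean field, which alignment does not provide. The recent papers \cite{li,lihu} study attraction and avoidance when the objective itself is nonsmooth. For convergence of the iterates on {\L}ojasiewicz objectives, the work of \cite{tadic} covers $\gamma>3/4$, and that of \cite{dk,qiu} covers $\gamma>2/3$. The closest result to our Section~\ref{sec:last} is due to Dereich and Kassing \cite{cooling}. For diffusions with a gradient-like drift, they identify the critical power law for the noise and give a divergent example at that rate.

In this paper we determine exactly which step sizes guarantee each property under alignment. For real-analytic objectives the answer is
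\begin{align*}
\text{saddle avoidance}&\iff \textstyle\sum_t\alpha_t^r=\infty\ \text{ for all } r<\tfrac32,\\
\text{convergence}&\iff \textstyle\sum_t\alpha_t^{3/2}<\infty .
\end{align*}
Theorem~\ref{thm:main} gives the formal statement. The first equivalence is our main contribution. To our knowledge, it is the first almost sure avoidance theorem that assumes no regularity of the mean update. It also shows that the classical theory fails under clipping: for every $\gamma\in(2/3,1]$, DP-SGD can converge to a strict saddle of a polynomial despite its isotropic Gaussian noise. The second equivalence sharpens the power law of \cite{cooling} to an exact criterion for the discrete algorithm, and shows that clipping alone can produce the divergence. The two conditions pull in opposite directions, but they are compatible.

The main idea is that a run can stay near a strict saddle only while its gradient exceeds the noise level $\sqrt{\alpha_t}$. We prove this with a Chetaev function built from the gradient. Above the noise level the run descends, so it has finite length, while its mean step has length at least of order $\alpha_t^{3/2}$.

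\section{Preliminaries and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and $B(\pv,\delta)$ for an open ball. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}[Private Gradient \cite{abadi}]
Fix $q,\sigma>0$, and let $\clip_q$ be the projection onto the closed ball of radius $q$ about the origin. Given a stochastic gradient $\nabla f(\xv_t;\xi_t)$, set
\begin{equation}
\gv_t^{DP}=\clip_q(\nabla f(\xv_t;\xi_t))+q\zeta_t .
\end{equation}
Here $\zeta_t\sim\Nc(0,\sigma^2I)$ is independent of $(\Fc_t,\xi_t)$, and $\Fc_t$ is generated by $(\xi_i,\zeta_i)_{i<t}$. With $\Eb_t$ and $P_t$ denoting conditioning on $\Fc_t$, we put
\[
\hv_t=\Eb_t\gv_t^{DP},\qquad \wv_t=\gv_t^{DP}-\hv_t .
\]
\end{definition}

\begin{definition}[DP-SGD, DP-SHB and DP-NAG]
Let $\beta\in[0,1)$, and let $\xv_0=\yv_1=\xv_1$ be deterministic. The heavy-ball method (DP-SHB) is
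\[
\xv_{t+1}=\xv_t-\alpha_t\gv_t^{DP}+\beta(\xv_t-\xv_{t-1}),
\]
and Nesterov's method (DP-NAG) is
\[
\yv_{t+1}=\xv_t-\alpha_t\gv_t^{DP},\quad
\xv_{t+1}=\yv_{t+1}+\beta(\yv_{t+1}-\yv_t).
\]
Both reduce to DP-SGD when $\beta=0$.
\end{definition}

\textbf{Problem statement:} We minimize $f:\Rb^d\to\Rb$ with any of these methods. A critical point $\pv$ is \emph{second-order stationary} if $\nabla^2f(\pv)\succeq0$, and is a \emph{strict saddle} otherwise. On the event $\Bc=\{\sup_t\|\xv_t\|<\infty\}$, we ask whether $\xv_t$ converges and whether its limit points are second-order stationary.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is of class $C^3$.
\end{assumption}

\begin{assumption}[Step Sizes]\label{as:step}
The sequence $\alpha_t>0$ is deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{assumption}[Alignment]\label{as:align}
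For every $R$ there is $\kappa_R\in(0,\frac12]$ such that, almost surely, $\|\xv_t\|\le R$ implies
\begin{equation}\label{eq:align}
\ip{\nabla f(\xv_t)}{\hv_t}\ge\kappa_R\big(\|\nabla f(\xv_t)\|^2+\|\hv_t\|^2\big).
\end{equation}
\end{assumption}

Equivalently, $\ip{\nabla f}{\hv_t}\ge c\|\nabla f\|^2$ and $\|\hv_t\|\le C\|\nabla f\|$ on bounded sets. This is the standard condition on biased stochastic gradients \cite[Assumption 4.3]{bottou}. The vector $\hv_t$ may be discontinuous in $\xv_t$ and may depend on the whole past. The next observation is essentially that of \cite{chen}.

\begin{proposition}\label{prop:sym}
Suppose that $\nv_t=\nabla f(\xv_t;\xi_t)-\nabla f(\xv_t)$ is symmetric given $\Fc_t$, and that $P_t(\|\nv_t\|\le q/2)\ge\pi_0>0$. Then Assumption~\ref{as:align} holds.
\end{proposition}

\begin{proof}
Let $\gv=\nabla f(\xv_t)$. By symmetry, $\hv_t=\Eb_t[\clip_q(\nv_t+\gv)-\clip_q(\nv_t)]$. Projections onto convex sets are nonexpansive, so $\|\hv_t\|\le\|\gv\|$. They are also monotone, so
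\[
s\mapsto\ip{\gv}{\clip_q(\nv_t+s\gv)-\clip_q(\nv_t)}
\]
is nonnegative and nondecreasing for $s\ge0$. It equals $s\|\gv\|^2$ when $\|\nv_t\|\le q/2$ and $s\|\gv\|\le q/2$. Thus $\ip{\gv}{\hv_t}\ge\pi_0\|\gv\|\min(\|\gv\|,q/2)$. This suffices because $\nabla f$ is locally bounded.
\end{proof}

\begin{remark}\label{rem:DI}
Assumption~\ref{as:align} also holds in the bounded-noise setting of \cite{ml26}, by Proposition~2 there and because $\hv_t=\nabla f(\xv_t)$ for small gradients. The directional invariance assumption of \cite{ml25} instead asks that the normalized stochastic gradient have expected inner product at least $D\|\nabla f\|$ with $\nabla f$. On its own, this does not imply descent. Let $f(x)=x^2/2$ and $\nabla f(x;\xi)=\xi x$, where $\xi$ takes the values $-1,\frac18,14$ with probabilities $\frac14,\frac23,\frac1{12}$. This gradient is unbiased and has $D=\frac12$, yet its clipped mean at $x=q$ is $-q/12$. We therefore assume alignment directly.
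\end{remark}

\begin{definition}[Paired Problem]
Given $f$ and $\psi_1,\dots,\psi_k$, each step draws one of the $2k+1$ losses $f,f\pm\psi_1,\dots,f\pm\psi_k$ uniformly and independently, and uses its gradient.
\end{definition}

All our remaining counterexamples are paired problems. Their gradients are unbiased and satisfy Assumption~\ref{as:align} by Proposition~\ref{prop:sym}. They also satisfy directional invariance with $D=1/(2k+1)$, since $\gv\mapsto\gv/\|\gv\|$ is odd and monotone.

\begin{definition}[{\L}ojasiewicz Exponent]
A critical point $\pv$ admits the exponent $\theta\in(\frac12,1)$ if $\|\nabla f(\xv)\|\ge c|f(\xv)-f(\pv)|^\theta$ for all $\xv$ near $\pv$. We write
\begin{equation}
r_\theta=2-\frac1{2\theta}\in\Big(1,\frac32\Big).
\end{equation}
\end{definition}

Every critical point of a real-analytic function admits some exponent \cite{loj}.

\section{Background and Lemmas on Supermartingales}\label{sec:back}

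We use three classical facts. The first is a case of the Robbins--Siegmund theorem \cite{rs}; see \cite{williams} for the martingale theory behind the others.

\begin{proposition}\label{prop:classical}
Let $Y_t,Z_t\ge0$ be adapted.
\begin{enumerate}
\item If $\Eb_tY_{t+1}\le Y_t+Z_t$ and $\sum_tZ_t<\infty$ almost surely, then $Y_t$ converges almost surely.
\item (Ville's inequality) If $Y_t$ is a supermartingale, then $P_s(\sup_{t\ge s}Y_t\ge y)\le Y_s/y$ for $y>0$.
\item A martingale converges almost surely on the event that the conditional variances of its increments are summable.
\end{enumerate}
\end{proposition}

We treat the three methods together by the change of variables in \cite{liuyuan}. For DP-SGD and DP-SHB, let $\vv_t=\xv_t-\xv_{t-1}$ and $\beta'=1$. For DP-NAG with $\beta>0$, let $\vv_t=\xv_t-\yv_t$ and $\beta'=\beta$. With $\zv_t=\xv_t+\frac{\beta}{1-\beta}\vv_t$ and $a_t=\frac{\alpha_t}{1-\beta}$,
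\begin{equation}\label{eq:zv}
\begin{split}
\zv_{t+1}&=\zv_t-a_t(\hv_t+\wv_t),\\
\vv_{t+1}&=\beta\vv_t-\beta'\alpha_t\gv_t^{DP}.
\end{split}
\end{equation}
Hoeffding's lemma and the independence of $\zeta_t$ give
\begin{equation}\label{eq:noise}
\Eb_te^{\ip{\uv}{\wv_t}}\le e^{C\|\uv\|^2},\qquad
\Sigma_t:=\Eb_t[\wv_t\wv_t^\top]\succeq cI
\end{equation}
for all $\uv$, with $C=q^2(1+\sigma^2)/2$ and $c=q^2\sigma^2$. Every moment of $\gv_t^{DP}$ is bounded uniformly in $t$. Hence, almost surely,
\begin{equation}\label{eq:summable}
\sum_ta_t^2\big(1+\|\gv_t^{DP}\|^4\big)<\infty,\qquad \sum_t\|\vv_t\|^2<\infty .
\end{equation}
The second bound follows from the first, \eqref{eq:zv}, and Young's convolution inequality. In particular, $\zv_t-\xv_t\to0$.

\begin{lemma}\label{lem:bounded}
Let Assumption~\ref{as:step} hold. Suppose that $V\ge0$ is coercive, has a Lipschitz gradient, and satisfies $\ip{\nabla V(\xv_t)}{\hv_t}\ge0$ for all $t$. Then $P(\Bc)=1$. Under Assumption~\ref{as:align}, this applies to $V=f-\min f$ whenever $f$ is coercive and has a Lipschitz gradient.
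\end{lemma}

\begin{proof}
Since $\|\hv_t\|\le q$, we have
\[
\Eb_tV(\zv_{t+1})\le V(\zv_t)+Ca_t\|\vv_t\|+Ca_t^2.
\]
Apply \eqref{eq:summable} and Proposition~\ref{prop:classical}.
\end{proof}

\textbf{Localization.} Let Assumptions~\ref{as:smooth}--\ref{as:align} hold, and fix integers $R$ and $t_0$. Multiply $f$ by a smooth, compactly supported cutoff equal to one on $B(0,R+1)$. Then $f$ and its first three derivatives are bounded. Put $\Gv_t=\nabla f(\zv_t)$, so that $\|\Gv_t-\nabla f(\xv_t)\|\le C\|\vv_t\|$. If $\|\xv_t\|\le R$, then \eqref{eq:align} and Young's inequality give
\begin{equation}\label{eq:red}
\ip{\Gv_t}{\hv_t}\ge\kappa\big(\|\Gv_t\|^2+\|\hv_t\|^2\big)-\varepsilon_t,
\end{equation}
with $\kappa=\kappa_R/2$ and $\varepsilon_t=C\|\vv_t\|^2$.

Consider the first $t\ge t_0$ at which $\|\xv_t\|>R$ or $\sum_{i=t_0}^t\varepsilon_i>1$. From that time on, run the recursion for $\zv_t$ with $\hv_t:=\Gv_t$, $\varepsilon_t:=0$, and the original $\wv_t$. By \eqref{eq:summable}, almost every run in $\Bc$ is left unchanged for some pair $(R,t_0)$, and $f$ is then unchanged near its limit points. There are countably many pairs. In proving the positive results, we may therefore assume that \eqref{eq:red} holds for all $t\ge t_0$, that $\sum_{t\ge t_0}\varepsilon_t\le1$, and that $\hv_t$ is bounded by a constant. Lemmas~\ref{lem:exp}--\ref{lem:escape} concern this localized process. Note that \eqref{eq:red} implies
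\begin{equation}\label{eq:h}
\|\hv_t\|\le\|\Gv_t\|/\kappa+\sqrt{\varepsilon_t/\kappa}.
\end{equation}
We write $T_t=\sum_{i<t}a_i$ and $\ell_t=a_t\log(1/a_t)$.

\begin{lemma}\label{lem:exp}
Let $V$ have an $L_V$-Lipschitz gradient. There is a constant $C_V$, depending on $V$ only through $L_V$, such that for $0<\lambda a_t^2\le1/C_V$,
\begin{multline*}
\log\Eb_te^{\lambda(V(\zv_{t+1})-V(\zv_t))}\le\lambda a_t\big[-\ip{\nabla V(\zv_t)}{\hv_t}\\
+C_V\lambda a_t\|\nabla V(\zv_t)\|^2+C_Va_t\big].
\end{multline*}
\end{lemma}

\begin{proof}
The increment of $V$ is at most
\[
-a_t\ip{\nabla V(\zv_t)}{\hv_t+\wv_t}+\tfrac12L_Va_t^2\|\hv_t+\wv_t\|^2 .
\]
By \eqref{eq:noise} and the bound on $\hv_t$, there is $c>0$ with $\Eb_te^{c\|\hv_t+\wv_t\|^2}\le2$. Jensen's inequality gives $\Eb_te^{x\|\hv_t+\wv_t\|^2}\le2^{x/c}$ for $0\le x\le c$. Separate the linear and quadratic terms by the Cauchy--Schwarz inequality, and apply \eqref{eq:noise} to the linear term.
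\end{proof}

\begin{lemma}\label{lem:descent}
There is a deterministic $C_0$ such that, almost surely, for all large $s$ and all $t\ge s$,
\begin{multline}\label{eq:descent}
\frac\kappa2\sum_{i=s}^{t-1}a_i\|\Gv_i\|^2\le f(\zv_s)-f(\zv_t)\\
+C_0\sum_{i=s}^{t-1}a_i^2+C_0\ell_s .
\end{multline}
Moreover, almost surely, $f(\zv_t)$ has a limit $f_\infty$, $\Gv_t\to0$, and
\begin{equation}\label{eq:move}
\|\zv_t-\zv_s\|\le\frac1\kappa\sum_{i=s}^{t-1}a_i\|\Gv_i\|+o(1)
\end{equation}
as $s\to\infty$, uniformly in $t\ge s$.
\end{lemma}

\begin{proof}
For large $s$, let $\lambda=\kappa/(2C_fa_s)$. By Lemma~\ref{lem:exp} and \eqref{eq:red}, the exponential of
\[
\lambda\Big[f(\zv_t)-f(\zv_s)+\sum_{i=s}^{t-1}a_i\big(\tfrac\kappa2\|\Gv_i\|^2-\varepsilon_i-C_fa_i\big)\Big]
\]
is a supermartingale in $t\ge s$. It reaches $s^2$ with probability at most $s^{-2}$. We have $\sum_{i\ge s}a_i\varepsilon_i\le a_s$. Also $\log s\le C\log(1/a_s)$ for large $s$, because $sa_s^2\le\sum_ia_i^2$. The Borel--Cantelli lemma now gives \eqref{eq:descent}.

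Since $f$ is bounded, \eqref{eq:descent} implies $\limsup f(\zv_t)\le\liminf f(\zv_s)$ and $\sum_ia_i\|\Gv_i\|^2<\infty$. The series $\sum_ia_i\wv_i$ and $\sum_ia_i\sqrt{\varepsilon_i}$ converge, so \eqref{eq:move} follows from \eqref{eq:h}. In particular, $\|\Gv_t-\Gv_s\|\le C(T_t-T_s)+o(1)$. If $\|\Gv_s\|\ge2\delta>0$ at a large index $s$, then $\|\Gv_i\|\ge\delta$ while $0\le T_i-T_s\le c\delta$. Hence $\sum_{i\ge s}a_i\|\Gv_i\|^2\ge c\delta^3$, which is possible for only finitely many $s$.
\end{proof}

We call an index $s$ \emph{steep} if
\[
\|\Gv_s\|^2\ge K_*a_s,\qquad K_*:=4C_0/\kappa .
\]
At steep indices, the left side of \eqref{eq:descent} absorbs the terms $C_0a_i^2$. To allow abrupt drops in the step size, we call $s$ \emph{regular} if $a_t\ge a_s/2$ whenever $0\le T_t-T_s\le1$. The other indices are negligible: for each $r>1$,
\begin{equation}\label{eq:irr}
\sum_{i\ge s,\ i\text{ irregular}}a_i^r\le\frac{a_s^{r-1}}{1-2^{1-r}} .
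\end{equation}
Indeed, let $s'$ be the first irregular index at or after $s$. There is $t>s'$ with $T_t-T_{s'}\le1$ and $a_t<a_s/2$. The indices in $[s',t)$ contribute at most $a_s^{r-1}$, and we repeat the argument from $t$.

\begin{lemma}\label{lem:band}
Almost surely, the following holds for every set $J$ of indices whose least element $s$ is large enough. If the values $f(\zv_i)$, $i\in J$, lie in an interval of length $D$, then
\begin{equation}\label{eq:band}
\sum_{i\in J}a_i\|\Gv_i\|^2\le C\Big(D+\ell_s+\sum_{i\ge s}a_i^2\Big).
\end{equation}
If every regular index between $s$ and $\sup J$ is steep, the last sum can be omitted.
\end{lemma}

\begin{proof}
Apply \eqref{eq:descent} to $s$ and any $t\in J$, add the term $a_t\|\Gv_t\|^2\le C\ell_s$, and take the supremum over $t$. For the second claim, steep indices satisfy $C_0a_i^2\le\frac\kappa4a_i\|\Gv_i\|^2$, and irregular indices contribute at most $2C_0a_s$ by \eqref{eq:irr}.
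\end{proof}

\section{Almost Sure Saddle Avoidance Analysis}\label{sec:saddle}

We first show that a run whose gradient is at the noise level cannot remain near negative curvature. We then derive two avoidance theorems and show that the step-size condition is necessary.

\subsection{Escape at the Noise Level}

As in \cite{pemantle}, the proof combines a random displacement with a phase of growth. We measure the growth by a Chetaev function (see \cite[Theorem 4.3]{khalil}) instead of the distance to an invariant manifold. Where this function is positive, its gradient is close to $-2\nabla f$. It therefore increases under every aligned update.

\begin{lemma}\label{lem:escape}
Almost surely, every point $\pv$ at which $\nabla^2f$ has a negative eigenvalue has a neighborhood $\Uc$ such that all but finitely many regular indices $s$ with $\zv_s\in\Uc$ are steep.
\end{lemma}

\begin{proof}
Fix $\pv$. We will find $\delta,\delta',\pi_1>0$ such that, for every large regular $s$,
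\begin{equation}\label{eq:goal}
P_s\Big(\sup_{t\ge s}\|\Gv_t\|\ge\delta'\Big)\ge\pi_1
\end{equation}
on the event that $\zv_s\in B(\pv,\delta)$ and $s$ is not steep.

This suffices. The events $\Ec_s$ inside \eqref{eq:goal} decrease to a null set, by Lemma~\ref{lem:descent}. L\'evy's zero--one law gives $\limsup_sP_s(\Ec_s)\le\mathbf 1_{\Ec_k}$ for every $k$, so $P_s(\Ec_s)\to0$ almost surely. Finally, countably many of the balls $B(\pv,\delta)$ cover all the points in question.

\textbf{Step 1: The Chetaev function.} Let $H=\nabla^2f(\pv)$, and take a unit vector $\ev$ with $H\ev=-\mu\ev$ and $\mu>0$. Let $H^\dagger$ be the pseudoinverse of $H$, let $\eta=\|H^\dagger\|$, and let $\Pi$ be the orthogonal projection onto $\ker H$. Fix a smooth function $\chi$ with bounded Hessian that equals $\|\cdot\|^4$ on the unit ball and is at least one outside it. For $\Lambda>0$, define
\begin{align*}
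Q(\gv)&=-\ip{\gv}{H^\dagger\gv}-\Lambda\|\Pi\gv\|^2,\\
S(\zv)&=Q(\nabla f(\zv))-\chi(\zv-\zv_s).
\end{align*}
The Hessian of $S$ is bounded uniformly in $\zv_s$. Write $\gv=\nabla f(\zv)$. By definition,
\begin{equation}\label{eq:Sbound}
S(\zv)+\Lambda\|\Pi\gv\|^2+\chi(\zv-\zv_s)\le\eta\|\gv\|^2 .
\end{equation}
Since $H\nabla Q(\gv)=-2\gv+2\Pi\gv$,
\begin{multline*}
\nabla S(\zv)+2\gv=2\Pi\gv+(\nabla^2f(\zv)-H)\nabla Q(\gv)\\
-\nabla\chi(\zv-\zv_s).
\end{multline*}
Let $\delta\le1$, and let $\omega$ be the supremum of $\|\nabla^2f-H\|$ on $B(\pv,2\delta)$. If $S(\zv)>0$ and $\|\zv-\zv_s\|<\delta$, then \eqref{eq:Sbound} bounds the norm of the right side by
\[
\big(2\sqrt{\eta/\Lambda}+2\omega(\eta+\Lambda)+4\delta\sqrt\eta\big)\|\gv\| .
\]
Fix $\Lambda$ large and then take $\delta$ small, so that this is at most $\kappa\|\gv\|$. If $\zv_t$ is such a point, \eqref{eq:red} gives
\begin{equation}\label{eq:chetaev}
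\begin{split}
\ip{\nabla S(\zv_t)}{\hv_t}&\le-\kappa\|\Gv_t\|^2+2\varepsilon_t,\\
\|\nabla S(\zv_t)\|&\le3\|\Gv_t\| .
\end{split}
\end{equation}

\textbf{Step 2: The noise makes $S$ positive.} Let $\nu\in(0,\frac12]$ be small and let $A$ be large. Constants denoted by $C$ in this step do not depend on $\nu$, $A$ or $\delta$. Let $n$ be the first index with $\nu':=T_n-T_s\ge\nu$. For large $s$ we have $\nu'\le2\nu$, and regularity gives $n-s\le4\nu/a_s$. For $s\le i<n$, set
\[
\uv_i=\frac{A\sqrt{a_s}}{\nu'}\Sigma_i^{-1}\ev,\qquad
Z=\prod_{i=s}^{n-1}\frac{e^{\ip{\uv_i}{\wv_i}}}{\Eb_ie^{\ip{\uv_i}{\wv_i}}}.
\]
The denominators are at least one, so \eqref{eq:noise} yields $\Eb_sZ^2\le e^{CA^2/\nu}$.

For large $s$ we have $\|\uv_i\|\le1$. Under the probability measure with density $Z$, the vector $\wv_i$ then has conditional mean $\Sigma_i\uv_i+O(\|\uv_i\|^2)$ and conditional second moment at most $C$. Over $s\le i<n$ we have $\sum a_i^2\le a_s$ and $\sum a_i\|\uv_i\|^2=o(\sqrt{a_s})$. By Doob's maximal inequality, the event
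\begin{equation}\label{eq:kick}
\max_{s\le t\le n}\Big\|\sum_{i=s}^{t-1}a_i\wv_i-\frac{T_t-T_s}{\nu'}A\sqrt{a_s}\,\ev\Big\|\le C\sqrt{a_s}
\end{equation}
has conditional probability at least $\frac12$ under this measure, for a suitable $C$. By the Cauchy--Schwarz inequality, its $P_s$-probability is at least $\frac14e^{-CA^2/\nu}=:2\pi_1$.

Suppose that \eqref{eq:kick} holds, and let $X=\max_{s\le t\le n}\|\zv_t-\zv_s\|$. As $s$ is not steep, $\|\Gv_i\|\le C(\sqrt{a_s}+X)$ for $s\le i\le n$. Using \eqref{eq:h} and $\sum\varepsilon_i\le1$, we get
\[
\sum_{i=s}^{n-1}a_i\|\hv_i\|\le C\nu X+C\sqrt{a_s}.
\]
For small $\nu$ and large $A$, it follows that $X\le2A\sqrt{a_s}$ and
\[
\|\zv_n-\zv_s+A\sqrt{a_s}\,\ev\|\le C(\nu A+1)\sqrt{a_s}.
\]
For large $s$ we have $X<\delta$, and so $\|\Gv_n-\Gv_s-H(\zv_n-\zv_s)\|\le\omega X$. Therefore
\[
\Big\|\frac{\Gv_n}{A\sqrt{a_s}}-\mu\ev\Big\|\le C\Big(\omega+\nu+\frac1A\Big).
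\]
Now $Q(\mu\ev)=\mu$. By continuity of $Q$, we can fix $\delta$ and $\nu$ so that $Q(\Gv_n)\ge\mu A^2a_s/2$ for every large $A$. Since $\chi(\zv_n-\zv_s)\le16A^4a_s^2$, for large $s$ we obtain
\begin{equation}\label{eq:start}
S(\zv_n)\ge\mu A^2a_s/4 .
\end{equation}

\textbf{Step 3: $S$ stays positive.} Apply Lemma~\ref{lem:exp} to the $\Fc_s$-measurable function $V=-S$, with $\lambda=c_0/a_s$ and $c_0=\kappa/(18C_V)$. Let $K=2\eta C_V/\kappa$. Neither $c_0$ nor $K$ depends on $A$. Let $\tau$ be the first $t\ge n$ such that
\[
S(\zv_t)<Ka_s\quad\text{or}\quad\|\zv_t-\zv_s\|\ge\delta .
\]
For $n\le t<\tau$, \eqref{eq:Sbound} gives $\frac\kappa2\|\Gv_t\|^2\ge C_Va_s$. Together with \eqref{eq:chetaev}, this yields
\[
\log\Eb_te^{-\lambda(S(\zv_{t+1})-S(\zv_t))}\le2c_0\varepsilon_t .
\]
Thus $\exp(-\lambda S(\zv_t)-2c_0\sum_{i=n}^{t-1}\varepsilon_i)$, stopped at $\tau$, is a supermartingale. On the event \eqref{eq:kick}, Ville's inequality and \eqref{eq:start} give
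\[
P_n\big(\tau<\infty,\ S(\zv_\tau)<Ka_s\big)\le e^{c_0(K+2-\mu A^2/4)}.
\]
Fix $A$ so large that this is at most $\frac12$.

The event $\tau=\infty$ is null, since on it $\|\Gv_t\|^2\ge Ka_s/\eta$ for all $t\ge n$. In the remaining case, $S(\zv_\tau)>0$ and $\|\zv_\tau-\zv_s\|\ge\delta$. Then \eqref{eq:Sbound} gives $\|\Gv_\tau\|\ge\delta^2/\sqrt\eta=:\delta'$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Analytic and Smooth Objectives}

We now combine Lemma~\ref{lem:escape} with the length argument of {\L}ojasiewicz, which was adapted to deterministic descent methods in \cite{absil}. The saddles need not be isolated, and the iterates need not converge.

\begin{theorem}[Saddle Avoidance]\label{thm:avoid}
Let Assumptions~\ref{as:smooth}--\ref{as:align} hold. For DP-SGD, DP-SHB and DP-NAG, the following is true almost surely on $\Bc$. We have $\nabla f(\xv_t)\to0$, and if a strict saddle admitting the exponent $\theta$ is a limit point of $\{\xv_t\}$, then
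\[
\sum_t\alpha_t^r<\infty\quad\text{for every } r>r_\theta .
\]
In particular, if $f$ is real-analytic and $\sum_t\alpha_t^r=\infty$ for all $r<3/2$, then every limit point is second-order stationary.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:descent}. Let $\pv$ be a limit point as in the statement, so that $f(\pv)=f_\infty$. Choose a ball $B(\pv,2\delta)$ inside the neighborhood of Lemma~\ref{lem:escape} on which the {\L}ojasiewicz inequality holds. Take a large $N$ with $\zv_N\in B(\pv,\delta)$, and let $\tau\le\infty$ be the first later index at which $\zv_t\notin B(\pv,2\delta)$. Every regular index in $[N,\tau)$ is steep. Define
\[
F_i=\max\big(|f(\zv_i)-f_\infty|,\ a_i^{1/(2\theta)}\big).
\]
Then $F_i\to0$, and steep indices in $[N,\tau)$ satisfy $\|\Gv_i\|\ge cF_i^\theta$.

For $D$ an integer power of two, let $J_D$ be the set of steep indices in $[N,\tau)$ with $D/2<F_i\le D$. Each of them has $a_i\le D^{2\theta}$, and hence $\ell_i\le CD$, because $2\theta>1$. The second part of Lemma~\ref{lem:band} gives $\sum_{J_D}a_i\|\Gv_i\|^2\le CD$. Consequently,
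\begin{equation}\label{eq:classes}
\sum_{i\in J_D}a_i\|\Gv_i\|\le CD^{1-\theta},\qquad
\sum_{i\in J_D}a_i\le CD^{1-2\theta},
\end{equation}
with $C$ independent of $N$. The other indices in $[N,\tau)$ are irregular and satisfy $a_i\|\Gv_i\|\le Ca_i^{3/2}$. Summing over $D$ and using \eqref{eq:irr},
\[
\sum_{N\le i<\tau}a_i\|\Gv_i\|\le C\sup_{i\ge N}F_i^{1-\theta}+C\sqrt{a_N}.
\]
The right side tends to zero with $N$. By \eqref{eq:move}, we have $\tau=\infty$ once $N$ is large enough.

Now let $r>r_\theta$. By \eqref{eq:classes},
\[
\sum_{i\in J_D}a_i^r\le CD^{1-2\theta+2\theta(r-1)}=CD^{2\theta(r-r_\theta)},
\]
which is summable over $D\le1$. The irregular indices contribute a finite amount by \eqref{eq:irr}, so $\sum_ia_i^r<\infty$. The last claim follows because $r_\theta<3/2$.
\end{proof}

The exponent $3/2$ is not an effect of analyticity. To see this, we use the following case of Yomdin's quantitative Sard theorem \cite{yomdin}, \cite[Chapter 9]{yomdincomte}.

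\begin{proposition}\label{prop:sard}
Let $f\in C^k(\Rb^d)$ with $k\ge2$, and let $B$ be a ball. There is $C$ such that, for every $m\in(0,1]$, the set $\{f(\xv):\xv\in B,\ \|\nabla f(\xv)\|\le m\}$ is covered by at most $Cm^{-d/k}$ intervals of length $m$.
\end{proposition}

\begin{theorem}[Smooth Objectives]\label{thm:smooth}
Let Assumptions~\ref{as:smooth}--\ref{as:align} hold, with $f\in C^k$ and $k\ge3$. Suppose that $\sum_t\alpha_t^r=\infty$ for some $r>\frac32+\frac d{2k}$. Then, almost surely on $\Bc$, each of the three methods has a second-order stationary limit point. It therefore cannot converge to a strict saddle or to a compact set of strict saddles. For $f\in C^\infty$, this covers $\alpha_t=t^{-\gamma}$ for all $\gamma\in(\frac12,\frac23)$.
\end{theorem}

\begin{proof}
Suppose that every limit point is a strict saddle. By compactness and Lemma~\ref{lem:escape}, all large regular indices are steep. For $m\le1$ an integer power of two, let $J_m$ consist of the large steep indices with $m/2<\|\Gv_i\|\le m$. These satisfy $a_i\le Cm^2$ and $\ell_i\le Cm$. Apply the second part of Lemma~\ref{lem:band} to each interval from Proposition~\ref{prop:sard}. This gives $\sum_{J_m}a_i\|\Gv_i\|^2\le Cm^{1-d/k}$, and hence
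\[
\sum_{i\in J_m}a_i^r\le Cm^{2r-3-d/k}.
\]
Summing over $m$ and using \eqref{eq:irr} gives $\sum_ia_i^r<\infty$, a contradiction.
\end{proof}

\subsection{Convergence to a Strict Saddle}

We next show that clipping can reverse the negative curvature inside a thin cusp while preserving alignment. We use the convention $\sgn0=1$.

\begin{lemma}\label{lem:clip}
Let $\ev$ be a unit vector, let $\nv=q\ev+\bv$, and suppose that $|\ip{\ev}{\bv}|\le|\ip{\ev}{\gv}|$. As $(\bv,\gv)\to0$,
\begin{multline*}
\clip_q(\gv+\nv)+\clip_q(\gv-\nv)=2\gv-\ip{\ev}{\gv}\ev\\
-\ip{\ev}{\bv}\sgn(\ip{\ev}{\gv})\,\ev+O(\|\bv\|^2+\|\gv\|^2).
\end{multline*}
\end{lemma}

\begin{proof}
Since $\|q\ev+\uv\|=q+\ip{\ev}{\uv}+O(\|\uv\|^2)$,
\[
\clip_q(q\ev+\uv)=q\ev+\uv-\ip{\ev}{\uv}_+\ev+O(\|\uv\|^2).
\]
Subtract the case $\uv=\bv-\gv$ from the case $\uv=\bv+\gv$, and use that $\clip_q$ is odd.
\end{proof}

\begin{theorem}[A Strict Saddle Attracts]\label{thm:trap}
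Let $M\ge4$ be even. For $\xv=(u,y)\in\Rb^2$, let
\[
f(\xv)=\frac{u^M}M-\frac{y^2}2+\frac{y^4}4 .
\]
The origin is a strict saddle admitting the exponent $\theta=1-1/M$. Consider the paired problem given by either
\begin{enumerate}
\item $\psi_{1,2}=q(u\pm y)/\sqrt2-4y^2$, or
\item $\psi_1=b(u-|y|)$, where $b>q/\sqrt2$ is arbitrary.
\end{enumerate}
Let Assumption~\ref{as:step} hold, with $\sum_t\alpha_t^r<\infty$ for some $r<r_\theta$. Then each of the three methods, from any initial point, converges to the origin with positive probability.
\end{theorem}

\begin{proof}
The Hessian at the origin is $\operatorname{diag}(0,-1)$, and $|f|\le C\|\nabla f\|^{M/(M-1)}$ nearby. This proves the claim about the origin.

\textbf{Step 1: The mean field.} Here $\hv_t=\hv(\xv_t)$ for a fixed field $\hv=(h_1,h_2)$. Write $m=u^{M-1}$ and $\gv=\nabla f=(m,-y+y^3)$. We claim that, for some $c_1,C_1>0$, the cusp $\{0<u\le c_1,\ |y|\le c_1m\}$ satisfies
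\begin{equation}\label{eq:cusp}
\begin{gathered}
\|\hv\|\le C_1m,\qquad h_1\ge c_1m,\\
\sgn(y)\,h_2\ge c_1|y|-C_1m^2 .
\end{gathered}
\end{equation}

In the first problem, $\nabla\psi_j=q\ev_j+\bv$, where $\ev_{1,2}=(1,\pm1)/\sqrt2$ are orthonormal and $\bv=(0,-8y)$. If $9|y|\le m$ and $m$ is small, then $\ip{\ev_j}{\gv}\ge|\ip{\ev_j}{\bv}|$. Lemma~\ref{lem:clip} gives
\[
5\hv=5\gv-(\gv+\bv)+O(m^2)=4(m,y)+O(m^2),
\]
which implies \eqref{eq:cusp}.

In the second problem, let $\omega=q/(\sqrt2b)<1$. The map $\clip_q$ is smooth near $\nabla\psi_1=b(1,-\sgn y)$. Its derivative there is $\omega$ times the orthogonal projection onto the span of $(1,\sgn y)$. For $|y|\le\omega m/4$, this gives
\[
3\hv=(m,-y)+\omega(m-|y|)(1,\sgn y)+O(m^2),
\]
and \eqref{eq:cusp} follows again.

\textbf{Step 2: The noise.} Necessarily $r>1$, and monotonicity gives $a_t^{r-1}T_t\le\sum_ia_i^r<\infty$. Since $r<r_\theta$, we can choose $\nu$ with
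\[
\frac{M-1}{M-2}<\nu<\frac1{2r-2}.
\]
Let $k_0$ be a large integer, and let $s$ be the first index with $T_s\ge k_0$. The constants below do not depend on $k_0$. For $k\ge k_0$, the window $W_k=\{i:k\le T_i<k+1\}$ satisfies $\sum_{W_k}a_i^2\le Ck^{-1/(r-1)}$. By \eqref{eq:noise} and Ville's inequality, applied to each coordinate,
\[
P_s\Big(\max_t\Big\|\sum_{i\in W_k,\,i\le t}a_i\wv_i\Big\|>k^{-\nu}\Big)\le Ce^{-ck^{\frac1{r-1}-2\nu}}.
\]
For large $k_0$, none of these events occurs with $P_s$-probability at least $\frac12$. We work on this event.

Define $\nv_s=0$ and $\nv_{t+1}=(1-a_t)\nv_t-a_t\wv_t$. The weight of $-a_i\wv_i$ in $\nv_t$ is $\prod_{j=i+1}^{t-1}(1-a_j)$. It increases with $i$ and is at most $e^{T_{i+1}-T_t}$. Summation by parts in each window gives
\[
\|\nv_t\|\le C\sum_{k_0\le k\le T_t}e^{k-T_t}k^{-\nu}\le CT_t^{-\nu}.
\]
We also have $a_t\|\gv_t^{DP}\|\le CT_t^{-\nu}$. Suppose that $\|\vv_s\|\le T_s^{-\nu}$. Since $T_{t+1}/T_t\to1$, induction in \eqref{eq:zv} gives $\|\vv_t\|\le CT_t^{-\nu}$ for all $t\ge s$.

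\textbf{Step 3: An invariant region.} Put $m_t=T_t^{-(M-1)/(M-2)}$, and define $U_t$ and $Y_t$ by
\[
\tilde\zv_t:=\zv_t-\nv_t=\big(U_tT_t^{-1/(M-2)},\ Y_tm_t\big).
\]
Then $\tilde\zv_{t+1}=\tilde\zv_t-a_t(\hv(\xv_t)-\nv_t)$, and Step 2 gives $\|\nv_t\|+\|\xv_t-\tilde\zv_t\|=o(m_t)$. Here and below, $o(\cdot)$ is uniform in $t\ge s$ as $k_0\to\infty$. For a constant $\Lambda>2$, consider the box
\[
\Lambda^{-1}\le U\le\Lambda,\qquad |Y|\le c_2:=c_1\Lambda^{1-M}/2 .
\]
While $(U_t,Y_t)$ is in the box, $\xv_t$ is in the cusp, and
\begin{align*}
U_{t+1}-U_t&=\frac{a_t}{T_t}\Big(\frac{U_t}{M-2}-\frac{h_1(\xv_t)}{m_t}+o(1)\Big),\\
Y_{t+1}-Y_t&=-a_t\Big(\frac{h_2(\xv_t)}{m_t}+o(1)\Big).
\end{align*}
By \eqref{eq:cusp}, both increments are $o(1)$, and $h_1(\xv_t)/m_t$ lies between $c_1U_t^{M-1}$ and $C_1U_t^{M-1}$ up to $o(1)$.

Fix $\Lambda$ large and then $k_0$ large. Then $U_t$ increases on $[1/\Lambda,2/\Lambda]$ and decreases on $[\Lambda/2,\Lambda]$. If $|Y_t|\ge c_2/2$, then $\sgn(Y_t)h_2(\xv_t)/m_t\ge c_1c_2/2-o(1)$, so $|Y_t|$ decreases. A run that starts in the box therefore stays in it, and $\xv_t\to0$.

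\textbf{Step 4: Reaching the region.} Given $\Fc_t$, the density of $\gv_t^{DP}$ is bounded below by a deterministic positive continuous function. Since $\beta'\ne0$ and $\beta\ne1$, \eqref{eq:zv} expresses $(\zv_s,\vv_s)$ as an invertible affine function of $(\gv_{s-2}^{DP},\gv_{s-1}^{DP})$, given $\Fc_{s-2}$. Thus $(\zv_s,\vv_s)$ lies in any given nonempty open set with positive probability. In particular, with positive probability $(U_s,Y_s)$ is in the box and $\|\vv_s\|\le T_s^{-\nu}$.
\end{proof}

\begin{remark}
For $\alpha_t=t^{-\gamma}$, Theorems~\ref{thm:avoid} and~\ref{thm:trap} locate the transition of each example at $\gamma=(2M-2)/(3M-4)$. This is $3/4$ for the quartic and decreases to $2/3$ as $M\to\infty$. In the polynomial problem, four of the sample gradients have norm exactly $q$ at the saddle. The second problem needs no such tuning: one set of three piecewise polynomial losses traps the method for every $q<\sqrt2b$.
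\end{remark}

\section{Last-Iterate Convergence Analysis}\label{sec:last}

Saddle avoidance requires step sizes that decay slowly. Convergence to a single point requires the opposite. The next two theorems are discrete counterparts of the results of \cite{cooling}, with an exact summability criterion.

\begin{theorem}[Convergence of the Iterates]\label{thm:conv}
Let Assumptions~\ref{as:smooth}--\ref{as:align} hold, and suppose that every critical point of $f$ admits a {\L}ojasiewicz exponent. If $\sum_t\alpha_t^{3/2}<\infty$, then each of the three methods converges to a critical point almost surely on $\Bc$.
\end{theorem}

\begin{proof}
By \eqref{eq:move}, it suffices to prove $\sum_ia_i\|\Gv_i\|<\infty$. Let $F_i=|f(\zv_i)-f_\infty|$. The limit set is compact and consists of critical points with value $f_\infty$. A finite cover therefore gives $\theta\in(\frac12,1)$ with $\|\Gv_i\|\ge cF_i^\theta$ for all large $i$. Set $E_i=\ell_i+\sum_{j\ge i}a_j^2$, which is eventually nonincreasing. We consider only large indices.

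\textbf{Indices with $F_i\ge E_i$.} Group them according to $D/2<F_i\le D$, with $D$ an integer power of two. By \eqref{eq:band}, each group has $\sum a_i\|\Gv_i\|^2\le CD$, and hence $\sum a_i\|\Gv_i\|\le CD^{1-\theta}$. This is summable over $D\le1$.

\textbf{Indices with $F_i<E_i$.} Let $n_k$ be the first index with $T_{n_k}\ge2^k$. For large $k$, the step sizes in $[n_k,n_{k+1})$ sum to between $2^{k-1}$ and $2^{k+1}$. By \eqref{eq:band} and the Cauchy--Schwarz inequality, the indices under consideration in this block contribute at most $C(2^kE_{n_k})^{1/2}$.

Put $b_k=2^k\sqrt{a_{n_k}}$. Comparing with the preceding block shows that $\sum_kb_k<\infty$, because $\sum_ia_i^{3/2}<\infty$. Moreover,
\[
\ell_{n_k}\le Ca_{n_k}^{3/4}\le C2^{-3k/2},\qquad
\sum_{j\ge n_k}a_j^2\le C\sum_{j\ge k}2^{-j}b_j^2 .
\]
Hence
\[
(2^kE_{n_k})^{1/2}\le C2^{-k/4}+C\sum_{j\ge k}2^{(k-j)/2}b_j ,
\]
which is summable over $k$.
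\end{proof}

For the converse, we use a drift along a circle of minimizers whose speed is proportional to the distance from the circle. The idea that a gradient-like drift can turn small fluctuations into divergence comes from \cite{cooling}. Here the drift is created by clipping an unbiased gradient.

\begin{theorem}[Rotation Around the Minimizers]\label{thm:rot}
For $\xv\in\Rb^2$, let $\rho(\xv)=(\|\xv\|^2-1)/2$, and let $\xv^\perp$ be the counterclockwise rotation of $\xv$ by a right angle. For $j=1,2,3$, let $\ev_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$. Consider the paired problem
\[
f=\tfrac12\rho^2,\qquad \psi_j=q\ip{\ev_j}{\xv}+\tfrac14\ip{\ev_j}{\xv^\perp}\rho^2 .
\]
Let Assumption~\ref{as:step} hold, with $\sum_t\alpha_t^{3/2}=\infty$. For each of the three methods and any initial point, the set of limit points is almost surely the whole unit circle.
\end{theorem}

\begin{proof}
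We have $\gv:=\nabla f=\rho\xv$. The gradient of the squared distance to the unit disk is a nonnegative multiple of $\gv$, so Lemma~\ref{lem:bounded} gives $P(\Bc)=1$. The critical points are the unit circle and the origin. The origin is a strict saddle, and Theorem~\ref{thm:avoid} excludes it. Thus $\rho_t:=\rho(\zv_t)\to0$ almost surely.

\textbf{Step 1: The angular drift.} Near the circle,
\[
\nabla\psi_j=q\ev_j+\tfrac12\ip{\ev_j}{\xv^\perp}\gv+O(\rho^2).
\]
Since $\clip_q$ is nonexpansive, Lemma~\ref{lem:clip} applies with $\bv=\frac12\ip{\ev_j}{\xv^\perp}\gv$, up to an error $O(\rho^2)$. Using $\sum_j\ev_j\ev_j^\top=\frac32I$ and $\ip{\xv^\perp}{\gv}=0$, we find that the mean field satisfies
\[
-\ip{\xv^\perp}{\hv(\xv)}=\frac{|\rho|}{14}\sum_{j=1}^3\ip{\ev_j}{\xv^\perp}^2|\ip{\ev_j}{\xv}|+O(\rho^2).
\]
The sum is positive on the circle, so the right side is at least $c|\rho|$ nearby.

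For large $t$, let $\phi_t$ be the polar angle of $\zv_t$, chosen so that $\phi_{t+1}-\phi_t\to0$. Taylor expansion gives
\begin{multline*}
\phi_{t+1}-\phi_t\ge ca_t|\rho_t|-a_t\frac{\ip{\zv_t^\perp}{\wv_t}}{\|\zv_t\|^2}\\
-Ca_t\|\vv_t\|-Ca_t^2\|\gv_t^{DP}\|^2 .
\end{multline*}
The second term, multiplied by the indicator of $\|\zv_t\|\ge\frac12$, forms a convergent series by Proposition~\ref{prop:classical}. The last two terms are summable by \eqref{eq:summable}. It remains to prove $\sum_ta_t|\rho_t|=\infty$. Then $\phi_t\to\infty$ with vanishing increments, and the theorem follows.

\textbf{Step 2: The distance from the circle.} Let $\Psi_t(x)=\sqrt{a_t+x^2}$. This function is convex and $1$-Lipschitz, and $\Psi_t''\ge c/\sqrt{a_t}$ for $|x|\le2\sqrt{a_t}$. Also $0\le\Psi_t-\Psi_{t+1}\le\sqrt{a_t}-\sqrt{a_{t+1}}$. The increment
\[
\Delta_t:=\rho_{t+1}-\rho_t=-a_t\ip{\zv_t}{\gv_t^{DP}}+\tfrac12a_t^2\|\gv_t^{DP}\|^2
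\]
is $o(\sqrt{a_t})$ by \eqref{eq:summable}. Let $I_t$ be the indicator of $|\rho_t|\le\sqrt{a_t}$. For large $t$,
\[
\Psi_t(\rho_{t+1})-\Psi_t(\rho_t)\ge\Psi_t'(\rho_t)\Delta_t+cI_t\Delta_t^2/\sqrt{a_t}.
\]
The left side has bounded partial sums. Up to terms that are summable by \eqref{eq:summable}, the right side is
\[
-a_t\Psi_t'(\rho_t)\ip{\zv_t}{\gv_t^{DP}}+cI_ta_t^{3/2}\ip{\zv_t}{\gv_t^{DP}}^2 .
\]
By Proposition~\ref{prop:classical}, replacing this expression by its conditional expectation changes its partial sums by a convergent sequence. We have
\[
\Eb_t\ip{\zv_t}{\gv_t^{DP}}^2\ge q^2\sigma^2\|\zv_t\|^2,\quad
\|\hv_t\|\le C(|\rho_t|+\|\vv_t\|).
\]
Therefore
\[
\sum_{t\le n}I_ta_t^{3/2}\le C\sum_{t\le n}a_t|\rho_t|+O(1).
\]
Finally, $(1-I_t)a_t^{3/2}\le a_t|\rho_t|$. Since $\sum_ta_t^{3/2}=\infty$, we conclude that $\sum_ta_t|\rho_t|=\infty$.
\end{proof}

We can now state the full characterization. Call a problem \emph{admissible} if $f$ is real-analytic and Assumption~\ref{as:align} holds.

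\begin{theorem}[Exact Step-Size Conditions]\label{thm:main}
Fix $q,\sigma>0$, $\beta\in[0,1)$, one of the three methods, and step sizes satisfying Assumption~\ref{as:step}.
\begin{enumerate}
\item All limit points are second-order stationary, almost surely on $\Bc$ and for every admissible problem, if and only if $\sum_t\alpha_t^r=\infty$ for all $r<3/2$.
\item The iterates converge, almost surely on $\Bc$ and for every admissible problem, if and only if $\sum_t\alpha_t^{3/2}<\infty$.
\end{enumerate}
Both conditions remain necessary for paired problems with at most seven polynomial losses on $\Rb^2$. No schedule $\alpha_t=\Theta(t^{-\gamma})$ satisfies both. If
\[
\alpha_t=\Theta\big(t^{-2/3}(\log(t+1))^{-p}\big),\qquad p>2/3,
\]
then on every admissible problem $\xv_t$ converges to a single second-order stationary point, almost surely on $\Bc$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:avoid} and~\ref{thm:conv}. If $\sum_t\alpha_t^r<\infty$ for some $r<3/2$, choose an even $M\ge4$ with $r_{1-1/M}>r$, and use the first problem of Theorem~\ref{thm:trap}. If $\sum_t\alpha_t^{3/2}=\infty$, use Theorem~\ref{thm:rot}. For a pure power, the two conditions read $\gamma\le2/3$ and $\gamma>2/3$. The displayed schedule satisfies both.
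\end{proof}

\begin{remark}
Theorems~\ref{thm:avoid}, \ref{thm:smooth} and~\ref{thm:conv} use the private gradient only through \eqref{eq:align} and \eqref{eq:noise}. Indeed, \eqref{eq:align} bounds $\hv_t$ on bounded sets, so \eqref{eq:summable} holds on $\Bc$ and the localization is unchanged. These theorems therefore apply to any update direction with those two properties. This includes minibatch averages and predictable preconditioning, as long as the resulting direction satisfies both.
\end{remark}

\section{Conclusion}

We determined which nonincreasing Robbins--Monro step sizes make DP-SGD and its momentum variants avoid strict saddles, and which make their iterates converge, when the clipped mean is known only to be aligned with the gradient. Both questions are decided at the summability exponent $3/2$, from opposite sides. Every pure power law fails one of them on a polynomial problem in the plane, while a logarithmic correction to $t^{-2/3}$ secures both on all analytic problems.

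The results have limits. The counterexamples need clipping to remain active near the critical points, which the bounded-noise setting of \cite{ml26} excludes. A second-order stationary point need not be a local minimizer. Our statements also describe the dynamics at a fixed noise level, and do not assign a finite privacy budget to an infinite run on a fixed dataset. It remains open to find the exact dependence on $d$ and $k$ in Theorem~\ref{thm:smooth}, and to treat step sizes that are not monotone.

\end{document}
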